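# A Square-Root Lower Bound on the Mean-Field Error of $d$-Choice Load Balancing in Heavy-Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

Hairi, Liu and Ying calculated the steady-state mean-square error of the power-of-two-choices mean-field model with $N$ servers and load $\lambda=1-\gamma N^{-\alpha}$, for $\alpha<1/18$. This paper asks how small the error can be made by changing the algorithm. We consider all memoryless rules that send each job to one of $d\ge2$ uniformly sampled exponential servers, and lose it only when all $d$ are full. For $0<\alpha<1$, large $N$ and loss probability at most $1/N$, we prove that the mean-square $\ell_1$ distance from the stationary state to any deterministic state is at least a constant times
$$\frac1N+\frac{1}{Nd\sqrt{1-\lambda}}+\frac{1}{N^2(1-\lambda)^2}.$$
For $d\ge\log^{30}N$, we construct a rule with buffer size $O(\log N)$ that attains this bound within a polylogarithmic factor. Where the middle term dominates, joining the shortest sampled queue misses the bound by a power of $N$. Whether the bound can be attained with constant $d$ is left open.

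## 1 Introduction

The stationary distribution of a many-server load balancing system is rarely known, so it is usually replaced by the equilibrium of a mean-field model. The standard example is power-of-two-choices (Po2), due to Mitzenmacher (1996) and Vvedenskaya et al. (1996). At a fixed load, this replacement has mean-square error $O(1/N)$ for a broad class of models (Ying 2016).

In heavy-traffic, where $\lambda=1-\gamma N^{-\alpha}$, the first error bounds for Po2 are due to Ying (2017). Hairi et al. (2020) then expressed the dominant term of the error through a Lyapunov equation, for $\alpha<1/18$. They placed its order between $N^{-1-\alpha}$ and $N^{-1+2\alpha+o(1)}$, and proposed their method for other algorithms. Their numerical results show that $N$ times the error grows as the load approaches one.

This raises a question that the analysis of one algorithm cannot answer. Is the loss of accuracy particular to Po2, or does it affect every algorithm that samples few servers? We show that it affects every memoryless sampling rule, and we determine its size when the number of samples is at least polylogarithmic. The following summary assumes $0<\alpha<1$, a polylogarithmic buffer and loss probability at most $1/N$, and it ignores logarithmic factors.

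- **A lower bound for every rule.** Every rule with $d$ samples has error at least $1/(Nd\sqrt{1-\lambda})$. The light-traffic accuracy $1/N$ therefore requires $d\ge N^{\alpha/2}$. No stability or monotonicity assumption is needed, and refining the deterministic approximation does not help.

- **A matching example.** For $d\ge\log^{30}N$, the bound in the abstract is attained. In particular, for $\alpha\ge2/3$, polylogarithmically many samples do as well as any larger number. The rule deliberately maintains a few long queues and uses them to decide how quickly idle servers receive work. When $\alpha<2/3$ and $d$ is polylogarithmic, joining the shortest sampled queue is polynomially worse.

## 2 Related Work

We group earlier work by method and by algorithm.

On the side of method, Stein's method gives error bounds and expansions for a given mean-field model (Ying 2016, 2017, Gast 2017, Gast and Van Houdt 2018, Hairi et al. 2020). These results do not optimize over algorithms. Gamarnik et al. (2020) prove a lower bound for a wide class of resource-constrained dispatchers, but it concerns delay at a fixed load. The closest analogue of our bound comes from molecular biology. Lestas et al. (2010) show that feedback through rare signalling events reduces variance at best in proportion to the square root of their number. Their argument uses channel capacity, whereas ours uses a martingale estimate for idle time. The analysis of our example uses exponential drift bounds (Hajek 1982, Bertsimas et al. 2001). The idea of applying such bounds repeatedly to shrink the state space appears in Brightwell and Luczak (2012), Liu et al. (2022) and Varma et al. (2022).

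On the side of algorithms, joining the shortest of $d$ sampled queues has been studied in heavy-traffic by Brightwell and Luczak (2012), Eschenfeldt and Gamarnik (2016), Bhamidi et al. (2022) and Varma et al. (2022). Kalimulina (2026) shows that for fixed $d$ and $1-\lambda=1/N$, the centered stationary profile remains random in the limit. For join-the-shortest-queue with $1/2<\alpha<1$, the number of jobs fluctuates on the scale $1/(1-\lambda)$ (Zhao et al. 2021), and You (2026) extends this to a class of policies that give priority to idle servers. Thus the first and third terms of our bound are familiar from algorithms with global information. To our knowledge, the middle term and its attainability are new.

## 3 System Model

There are $N$ servers with unit-rate exponential service times. Each holds at most $b$ jobs. Jobs arrive in a Poisson process of rate $\lambda N$, where $\lambda\le1$.

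**$d$-Choice Rule:** An arriving job samples $d$ servers uniformly with replacement. It joins one of them, with probabilities that are arbitrary functions of the sampled queue lengths. These functions may depend on $N$, $\lambda$ and $b$. The job is lost if and only if all sampled servers are full.

Po2 is a 2-choice rule. Let $S_k(t)$ be the fraction of servers with at least $k$ jobs. Then $S(t)$ is a Markov chain in $\mathcal S=\{s\in\mathbb R^b:1\ge s_1\ge\dots\ge s_b\ge0\}$, and we set $s_0=1$ and $s_{b+1}=0$. The empty state is reachable from every state, so the stationary distribution is unique. Let $S$ have this distribution, and let $G$ be the generator. We write $|\cdot|$ for the $\ell_1$ norm and $\|\cdot\|$ for the $\ell_2$ norm.

A server with $k$ jobs is at *level* $k$. We use the following functions of the state:
$$p_k=s_k-s_{k+1},\qquad F_k=\sum_{i=0}^kp_i,\qquad \Theta_k=\sum_{i=0}^kF_i,\qquad M=\sum_{k=1}^bs_k .$$
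Thus $p_0$ is the idle fraction and $M$ is the mean queue length.

A server at level $k<b$ receives jobs at rate
$$a_k(s)=\lambda\sum_{i=1}^d\mathbb P(\text{sample $i$ is chosen}\mid\text{sample $i$ is at level }k),$$
where the other $d-1$ levels are independent with law $p(s)$. The total variation distance between $p(s)$ and $p(s')$ is at most $|s-s'|$, so coupling these samples gives
$$0\le a_k(s)\le\lambda d,\qquad |a_k(s)-a_k(s')|\le d^2|s-s'|. \tag{1}$$
With $B_k=p_ka_k$, we have
$$Gs_{k+1}=B_k-p_{k+1}\quad(0\le k<b),\qquad GM=p_0-(1-\lambda)-\lambda p_b^d. \tag{2}$$
The mean-field model is $\dot s_{k+1}=B_k(s)-p_{k+1}(s)$. It leaves the compact convex set $\mathcal S$ invariant, so it has an equilibrium $s^*$.

Put $\epsilon=1-\lambda$. The loss probability is $\ell=\mathbb E[p_b(S)^d]$. Since $\mathbb E[GM(S)]=0$, the probability that a server is idle is
$$\bar\epsilon:=\mathbb E[p_0(S)]=\epsilon+\lambda\ell .$$
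By *heavy-traffic* we mean $\epsilon=\gamma N^{-\alpha}$, with fixed $0<\gamma\le1$ and $0<\alpha<1$. In that regime, $\ell\le1/N$ implies $\bar\epsilon\le2\epsilon$ for large $N$.

## 4 Main Results and Methodology

The lower bound holds for every system size.

**Theorem 1 (Lower Bound for Every Rule).** *There is an absolute constant $c>0$ such that the following holds. For all $N$ and $b$, every $d\ge2$, every $d$-choice rule with $\bar\epsilon\le10^{-6}$, and every $s\in\mathcal S$,*
$$b\,\mathbb E\|S-s\|^2\ \ge\ \mathbb E|S-s|^2\ \ge\ c\left(\frac1{Nd\sqrt{\bar\epsilon}}+\frac1{N^2\bar\epsilon^2}\right).$$
*If in addition $\ell\le1/N$, then $\mathbb E|S-s|^2\ge c/N$.*

**Theorem 2 (Matching Rule).** *In heavy-traffic, there is a constant $C=C(\alpha,\gamma)$ such that the following holds for all large $N$ and all $d\ge\log^{30}N$. There are a buffer size $b\le C\log N$ and a $d$-choice rule with $\ell\le e^{-(\log N)^2/C}$, for which every mean-field equilibrium $s^*$ satisfies*
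$$\mathbb E\|S-s^*\|^2\ \le\ \mathbb E|S-s^*|^2\ \le\ C\log^{40}N\left(\frac1N+\frac1{Nd\sqrt{\epsilon}}+\frac1{N^2\epsilon^2}\right).$$

Together, the theorems determine the best exponent.

**Corollary 1 (Optimal Exponent).** *In heavy-traffic, let $d=N^{\beta+o(1)}$ with $\beta\ge0$ and $d\ge\log^{30}N$. The infimum of $\mathbb E\|S-s^*\|^2$, over buffer sizes $b\le\log^2N$ and $d$-choice rules with $\ell\le1/N$, is*
$$N^{-1+\max\{0,\ \alpha/2-\beta,\ 2\alpha-1\}+o(1)} .$$

The middle exponent is the largest when $2\beta\le\alpha\le\frac23(1-\beta)$. The classical algorithm does not attain it.

**Proposition 1 (Shortest Sampled Queue).** *In heavy-traffic, suppose each job joins a shortest of its $d$ samples, where $2\le d\le N$, and suppose $\ell\le1/N$. There is an absolute constant $c>0$ such that, for large $N$ and every $s\in\mathcal S$,*
$$\mathbb E|S-s|^2\ge c\min\left\{\frac1{Nd\epsilon},\ (Nd)^{-2/3}\right\}.$$

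For $2\beta\le\alpha<\frac23(1-\beta)$, this exceeds the optimum by a power of $N$.

**Remark 1 (Scope).** For $d<\log^{30}N$, and in particular for $d=2$, we prove only lower bounds. The rule of Theorem 2 is an extremal example for the approximation error. It is not designed to minimize delay.

Both theorems come from studying how idleness regulates $M$.

1. During a period of length $t$, arrivals and services push $M$ by a random amount of order $\sqrt{t/N}$. If the error $D$ is much smaller than this, idleness has to cancel the push. By (1), the arrival rates vary by at most $d^2D$, so the accumulated idleness $\bar\epsilon t$ can change by a relative amount of about $d^2Dt$. The resulting correction $d^2\bar\epsilon t^2D$ is too small until $t$ reaches $1/(d\sqrt{\bar\epsilon})$.

2. The matching rule keeps a thin cascade of long queues. The cascade converts a deviation $\Delta$ of $M$ into a relative change of about $g\Delta$ in the number of full servers, where $g$ is large. Idle servers receive work at a slow rate that increases with this number. Up to logarithms, $M$ then relaxes at rate $\epsilon g$ and has variance $1/(N\epsilon g)$.

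## 5 Proofs

Sections 5.1 and 5.2 prove Theorem 1. Section 5.3 defines the matching rule. Section 5.4 confines its state to a neighborhood of a target, and Section 5.5 shrinks this neighborhood repeatedly to prove Theorem 2. A general drift lemma and Proposition 1 are proved in the appendices.

### 5.1 Predicting the Idle Time

Fix $s\in\mathcal S$, put $D=(\mathbb E|S-s|^2)^{1/2}$, and run the chain in steady state. For $t>0$, define
$$\varrho=\sqrt{t/N},\qquad I=\int_0^tp_0(S(u))\,du,\qquad I'=\int_0^t\lambda p_b(S(u))^d\,du .$$
Then $\mathbb EI'\le\mathbb EI=\bar\epsilon t$.

**Lemma 1 (Predictable Idleness Forces Error).** *Let $\bar\epsilon\le10^{-6}$ and $Nt\ge400$. If some function $Z$ of $S(0)$ satisfies $\mathbb P(|I-I'-Z|>\varrho/100)\le1/2$, then $D\ge\varrho/800$.*

*Proof.* Generate services by a Poisson process of tokens of rate $N$. Each token goes to a uniform server and is wasted if that server is idle. Let $X$ be the number of arrivals minus the number of tokens in $[0,t]$. The numbers of wasted tokens and lost jobs have compensators $NI$ and $NI'$. Hence
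$$M(S(t))-M(S(0))=X/N+I-I'+W,$$
where the martingale term satisfies $\mathbb EW^2\le2\bar\epsilon\varrho^2$. In particular, $\mathbb P(|W|>\varrho/100)\le0.02$.

The variable $X$ is independent of $Z$. Its point probabilities are at most those of a Poisson variable of mean $Nt$ at its mode, so they are at most $(Nt)^{-1/2}$. Therefore
$$\mathbb P(|X/N+Z|\le3\varrho/100)\le0.06+(Nt)^{-1/2}\le0.11 .$$
It follows that $|M(S(t))-M(S(0))|\ge\varrho/100$ with probability at least $1/4$. By stationarity, the mean of this absolute difference is at most $2D$. ∎

The next estimate is on a logarithmic scale, because an arbitrary rule may produce its idleness in rare large bursts.

**Lemma 2 (Idleness Is Predictable).** *Let $N\bar\epsilon\ge2$ and $v=4dt/(N\bar\epsilon)$. There is a function $Z\ge0$ of $S(0)$ such that*
$$\mathbb E\left|\log\frac{\bar\epsilon t+I}{\bar\epsilon t+Z}\right|\le d^2tD+v+\sqrt v .$$

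*Proof.* Consider a single queue on $\{0,\dots,b\}$ with unit service rate and the fixed arrival rates $a_k(s)$. Let $\phi_u(k)$ be its expected idle time during a period of length $t-u$, starting from $k$. Then $0\le\phi_u\le t$, and the usual monotone coupling shows that $\phi_u$ is nonincreasing in $k$. Define
$$\Phi_u=\sum_k\phi_u(k)p_k,\qquad H_u=\int_0^up_0(S(u'))\,du'+\Phi_u(S(u)).$$
Then $H_t=I$, and we take $Z=H_0$.

By the backward equation of the single queue, the drift of $H_u$ is
$$\sum_{k<b}p_k(S(u))\,\big(a_k(S(u))-a_k(s)\big)\big(\phi_u(k+1)-\phi_u(k)\big).$$
Since $|\phi_u(k+1)-\phi_u(k)|\le\phi_u(k)$, (1) bounds its absolute value by $d^2|S(u)-s|\,H_u$.

To control the jumps, fix $u$ and consider the function $\psi=\log(\bar\epsilon t+\Phi_u)$ of the state. Its jumps have size at most $1/(N\bar\epsilon)\le1/2$. An arrival at level $k$ decreases $\psi$ by at most $2\phi_u(k)/(N(\bar\epsilon t+\Phi_u))$, and occurs at rate at most $Ndp_k$. So arrivals decrease $\psi$ at total rate at most $2d$.

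Departures increase $\psi$. Since $\mathbb E[G\psi(S)]=0$, their expected total rate of increase is also at most $2d$. The expected rate of squared jumps of $\psi$ is therefore at most $4d/(N\bar\epsilon)$. The jumps of $\log(\bar\epsilon t+H_u)$ are no larger than those of $\psi$.

Dynkin's formula now writes $\log(\bar\epsilon t+H_t)-\log(\bar\epsilon t+H_0)$ as a sum of three terms. The first is the integral of the drift of $H_u$ divided by $\bar\epsilon t+H_u$, and its mean absolute value is at most $d^2tD$. The second integrates $-(e^y-1-y)$ against the rates of the jumps $y$. Its mean absolute value is at most $v$, because $0\le e^y-1-y\le y^2$ for $|y|\le1$. The third is a martingale with variance at most $v$. ∎

### 5.2 Proof of Theorem 1

The first inequality is Cauchy–Schwarz. Put $\kappa_0=10^{-6}$. We obtain the three terms by showing that $D\ge\varrho/800$ for three choices of $t$.

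**Step 1:** Take $t=\kappa_0/(N\bar\epsilon^2)$. Then $Nt\ge400$ and $\mathbb E|I-I'|\le2\bar\epsilon t=\varrho/500$. Lemma 1 applies with $Z=0$ and gives the term $1/(N\bar\epsilon)^2$.

**Step 2:** Take $t=\kappa_0/(d\sqrt{\bar\epsilon})$. By Step 1, we may assume $d\le N\bar\epsilon^{3/2}$. We may also assume $D\le\varrho$. Then $Nt\ge400$, $N\bar\epsilon\ge2$, and $r:=\varrho/(\bar\epsilon t)\le\kappa_0^{-1/2}$. Since $d^2\bar\epsilon t^2=\kappa_0^2$,
$$d^2tD\le\kappa_0^2r,\qquad v=4\kappa_0^2r^2/d\le2\kappa_0^2r^2\le1 .$$
The bound in Lemma 2 is thus at most $4\kappa_0r$. By Markov's inequality, with probability at least $0.8$, we have $I\le10\bar\epsilon t$ and the logarithm in that lemma is at most $40\kappa_0r\le1$ in absolute value. On this event,
$$|I-Z|\le11\bar\epsilon t\cdot80\kappa_0r=880\kappa_0\varrho .$$

For the lost jobs, let $\bar p=\mathbb E[p_b(S)]$. Since $d\ge2$,
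$$|p_b^d-\bar p^d|\le d\,|p_b-\bar p|\,(p_b^{d/2}+\bar p^{d/2}).$$
The Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E|I'-\lambda t\bar p^d|\le2\lambda td\sqrt\ell\,D\le2\kappa_0\varrho .$$
So with probability at least $0.7$, $I-I'$ is within $900\kappa_0\varrho$ of $Z-\lambda t\bar p^d$. Lemma 1 gives the term $1/(Nd\sqrt{\bar\epsilon})$.

**Step 3:** Suppose $\ell\le1/N$. If $N<400/\kappa_0$, then $N\bar\epsilon^2\le1$ and Step 1 gives the term $1/N$. Otherwise take $t=\kappa_0$ and $Z=tp_0(s)$, and assume $D\le\varrho$. Then $\mathbb E|I-I'-Z|\le tD+t/N\le2\kappa_0\varrho$, and Lemma 1 applies. ∎

### 5.3 The Matching Rule

From now on, we work in heavy-traffic with $N$ large. Implicit constants depend only on $\alpha$ and $\gamma$. If $d>\epsilon^{-1/2}$, we replace $d$ by $\lfloor\epsilon^{-1/2}\rfloor$ in the parameter choices below. This accounts for the term $1/N$ in Theorem 2.

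**Parameters.** Put
$$L=\lceil\log^2N\rceil,\qquad m=\lfloor d/2\rfloor\ge L^{14},\qquad g=L^{-10}\min\{d/\sqrt\epsilon,\ N\epsilon\}.$$
The gain $g$ is at least a positive power of $N$. Let $T_0=\max\{2,L^8g/d^2\}$. Choose $T\in[T_0,2T_0)$ so that $T/g=2^{-j}L^{-4}$ for an integer $j\ge0$. The initial and final accuracies are
$$z_0=L^{-6},\qquad \delta=L^4/\sqrt{N\epsilon g}.$$
These choices give
$$\epsilon gT\le4L^{-10},\qquad \frac{L^8}{d^2}\le\frac Tg\le L^{-4},\qquad g\delta\le\frac1L,\qquad \frac{N\delta^2}{T}\ge\frac{L^{18}}4 . \tag{3}$$

Let $K$ be the largest integer with $L^{3(K-2)}\le T/(\epsilon L)$, and define $A$ by $A^{K-2}=T/(\epsilon L)$. Since $K$ has order $\log N/\log\log N$, we have $L^3\le A\le2L^3$. The buffer size is $b=K+j+2=O(\log N)$, so $b^2=O(L)$.

**Target.** Define a distribution $\pi$ on the levels by
$$\pi_0=\epsilon,\qquad \pi_k=\frac{\epsilon A^{k-1}}T\ \ (1\le k<K),\qquad \pi_{K+1+i}=2^{-i}L^{-4}\ \ (0\le i\le j),\qquad \pi_b=\frac1g,$$
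with the remaining mass at level $K$. Then $\pi_{K-1}=1/L$ and $\pi_{b-1}=T/g$. For $K<k<b$, the ratio $r_k=\pi_{k+1}/\pi_k$ lies in $[1/T,1/2]$.

Let $s^\circ$ be the state with $p(s^\circ)=\pi$. We measure deviations from it by
$$U_k=s_k-s_k^\circ,\qquad u_k=p_k-\pi_k,\qquad h_k=p_k/\pi_k,\qquad \Delta=\sum_kU_k=M-M(s^\circ).$$

**Rule.** Call the first $m$ samples *candidates* and the next $m$ *witnesses*. A hat denotes a function of the state evaluated on the empirical state of the candidates. A check denotes the same for the witnesses. The rule divides a total amount $\lambda$ among the levels as follows.

1. *Special shares.* Each level $k\in\{0,K,K+1,\dots,b-1\}$ receives $c_k$, the truncation of $\xi_k$ to $[0,L^{-3}]$, where
$$\begin{aligned}
\xi_0&=\frac{\hat p_0}{4T}\left(1+3\check h_b\mathbf 1\{\check\Delta\ge-z_0/2\}\right),\\
\xi_K&=(\check p_{K+1}+\check\Delta-\check U_{K+1})\,\mathbf 1\{\hat p_K>0\},\\
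\xi_k&=\pi_{k+1}\hat h_k\left(r_k+(1-r_k)\check h_{k+1}\right)\qquad(K<k<b).
\end{aligned}$$

2. *Ordinary shares.* The remaining amount, which is at least $\lambda-bL^{-3}$, is given to the levels in increasing order until it runs out. Level $k$ takes up to $A\hat p_k$. Level $0$ is skipped unless $\check\Delta>z_0/2$ or $\hat p_0>1/(AL)$.

3. *Dispatch.* A level is drawn with probability equal to its total share divided by $\lambda$, and the job joins a candidate at that level. If level $b$ is drawn, the job is redirected to a shortest of all the sampled queues.

The levels that are not skipped can take at least $A-1/L>1$ in total. A level has a positive share only if it contains a candidate. So this is a $d$-choice rule.

**Its rates.** Call a quantity *negligible* if it is $e^{-\Omega(L)}$. By the Hoeffding and Bernstein inequalities, at every $s\in\mathcal S$ and outside an event of negligible probability,
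$$|\hat s-s|,\ |\check s-s|\le z_0/20,\qquad \hat p_k,\ \check p_k\le2p_k+L/m\quad\text{for all }k. \tag{4}$$
We compute rates assuming (4), and omit the resulting negligible additive errors. Every drift inequality below has slack at least a fixed negative power of $N$, which absorbs them. We use three facts.

**(R1)** If $F_k\ge3/A$, no ordinary share goes above level $k$. If $M\le K$, then $F_{b-1}\ge2/b$, so redirection and loss are negligible.

**(R2)** For $K<k<b$, $\mathbb Ec_k$ is a nondecreasing function of $(p_k,p_{k+1})$, and
$$\mathbb Ec_k-p_{k+1}\le r_k\left(u_k-u_{k+1}+(1-r_k)\frac{u_ku_{k+1}}{\pi_{k+1}}\right),$$
with equality if $h_k,h_{k+1}\le2$.

**(R3)** We always have $\mathbb Ec_0\le p_0(1+3h_b)/(4T)$. If $p_0\le20\epsilon$ and $\Delta\ge-z_0/4$, then $\mathbb Ec_0\ge p_0(1+3\min\{h_b,2\})/(4T)$.

Fact (R1) follows directly from (4). In (R2) and (R3), the candidate and witness counts are independent binomial variables. This gives the untruncated means and the monotonicity in each binomial parameter. It remains to check that truncation does not occur in the stated ranges. If $h_k,h_{k+1}\le2$, then (3) and (4) give
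$$\xi_k\le\pi_{k+1}\Big(4+\frac L{m\pi_k}\Big)\Big(4+\frac L{m\pi_{k+1}}\Big)\le16L^{-4}+\frac{8L}m+\frac{L^2g}{m^2T}<L^{-3}.$$
If $p_0\le20\epsilon$ and $h_b\le2$, they likewise give $\xi_0\le T^{-1}(40\epsilon+L/m)(4+Lg/m)<L^{-3}$. The case $h_b>2$ of (R3) follows by monotonicity.

### 5.4 State Space Concentration

We observe the chain on $[0,N^3]$. A set of states $\mathcal D$ *leads to* $\mathcal D'$ *within time* $t$ if the following holds outside an event of negligible probability: for every $t'\in[t,N^3]$, if the chain is in $\mathcal D$ throughout $[t'-t,t']$, then $S(t')\in\mathcal D'$. A property holds *eventually* if $\mathcal S$ leads to it within time $o(N^3)$.

We combine $O(\log^2N)$ such statements, each with $t\le N^2$. Their times and failure probabilities add. So a property that holds eventually may be assumed in all later steps.

For a function $Y$ of the state, let $\Gamma Y$ be the sum, over transitions, of the rate times the squared change of $Y$.

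**Lemma 3 (Drift Bound).** *Let $Y=\max_iY_i$ be the maximum of at most $N$ affine functions, each with jumps of size at most $\omega/L$. Let $\sigma\ge\omega N^{-3}>0$. Call $i$ active at a state if $Y>0$ and $Y_i\ge Y-\omega$. Suppose that on $\mathcal D$ we have $Y\le R$, and*
$$GY_i\le-\max\{\sigma,\ L\,\Gamma Y_i/\omega\}\quad\text{for every active }i.$$
*Then $\mathcal D$ leads to $\{Y\le\omega\}$ within time $4R/\sigma+1$.*

The proof is in Appendix A. If the jumps have size at most $1/N$, then $\Gamma Y_i\le2/N$. In that case, for $\sigma\le1$, the conditions on the jumps and on $\Gamma$ follow from
$$N\sigma\omega\ge2L. \tag{5}$$
Only the next lemma needs the general form. It shows that $p_0$ responds to the rate at which idle servers receive jobs. Throughout, $\tau\in\{+1,-1\}$ denotes a sign.

**Lemma 4 (Idle Servers).** *Let $1/20\le\kappa\le4$ and $g\delta/L^3\le\eta\le1$. Suppose that on $\mathcal D$,*

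*(a) $\tau(B_0-p_0/(\kappa T))\ge0$;*

*(b) $\tau(B_k-Ap_k)\ge0$ for $1\le k\le K-2$;*

*(c) $\tau(h_{K-1}-1)\le\eta$.*

*Then $\mathcal D$ leads to $\{\tau(p_0/(\kappa\epsilon)-1)\le4\eta\}$ within time $L^2T$. For $\tau=-1$, (a) is needed only where $p_0\le\kappa\epsilon$, and (c) only where $F_{K-2}\le2/(AL)$.*

*Proof.* Put $q_0=\kappa\epsilon$ and $q_k=\pi_k$ for $k\ge1$. Let $x_k=p_k/q_k$ and $y_k=B_k/q_{k+1}$. Conditions (a) and (b) say that $\tau(y_k-x_k)\ge0$. For $0\le k\le K-2$, define
$$V_k=\sum_{i\le k}\Big(2-\frac iK\Big)q_i,\qquad Z_k=\frac\tau{V_k}\sum_{i\le k}(p_i-q_i),\qquad Z=\max_kZ_k .$$
We have $\epsilon/10\le V_k\le12T\min\{q_k,q_{k+1}\}$.

Fix $v\ge\eta$. We apply Lemma 3 on $\mathcal D\cap\{Z\le4v\}$, with $Y_k=Z_k-v$ and $\omega=v/(LT)$. If $k$ is active, comparing $Z_k$ with its neighbors gives
$$\tau(x_k-1)\ge\Big(2-\frac kK\Big)Z-\frac{12v}L,\qquad \tau(x_{k+1}-1)\le\Big(2-\frac{k+1}K\Big)Z+\frac{12v}L .$$
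For $k=K-2$, the second inequality comes from (c). Hence $\tau(y_k-x_{k+1})\ge v/(2K)$, and
$$GZ_k=-\frac{q_{k+1}}{V_k}\,\tau(y_k-x_{k+1})\le-\frac v{24KT},\qquad \Gamma Z_k=\frac{q_{k+1}(y_k+x_{k+1})}{NV_k^2}.$$
The smaller of $y_k$ and $x_{k+1}$ is at most $1+9v$. Therefore
$$\frac{\Gamma Z_k}{|GZ_k|}\le\frac{410K}{N\epsilon\eta}\le\frac\omega L,$$
where the last step uses $N\epsilon\eta^2/T\ge L^2g/T\ge L^6$. The jumps of $Z_k$ are at most $10/(N\epsilon)\le\omega/L$.

So $\mathcal D\cap\{Z\le4v\}$ leads to $\{Z\le2v\}$ within time $O(KT)$. Since $Z\le10/\epsilon$ always, $O(\log N)$ repetitions give $Z_0\le2\eta$, which is the claim. For the last sentence of the lemma, note that when $\tau=-1$, an active $k$ has $F_k<\sum_{i\le k}q_i$. ∎

**Lemma 5 (Coarse Concentration).** *Eventually*
$$|\Delta|\le z_0,\qquad p_0\le20\epsilon,\qquad \Theta_{K-1}\le\frac2L,\qquad \Theta_{K-2}\le\frac{9K}{AL}.$$

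*Proof.* We use the identities
$$\Theta_{K-1}-\sum_{k>K}s_k=K-M=\frac{1+o(1)}L-\Delta,\qquad G\Theta_k=F_{k+1}-p_0-\sum_{i\le k}B_i. \tag{6}$$
We also use a consequence of Freedman's martingale inequality and a union bound. For a given $t\ge1$, outside an event of negligible probability, all $0\le t_1<t_2\le N^3$ with $t_2-t_1\le t$ satisfy
$$\left|M(S(t_2))-M(S(t_1))-\int_{t_1}^{t_2}GM(S(t'))\,dt'\right|\le L\sqrt{t/N}. \tag{7}$$
In each direct application of Lemma 3 in this proof, $N\sigma\omega$ is at least a positive power of $N$, so (5) holds.

**Step 1: $\Delta\ge-z_0$.** Consider states with $\Delta\le-0.6z_0$. Here $M\le K$, so (R1) gives $GM\ge-2\epsilon$ and $B_k\le Ap_k$ for $1\le k\le K-2$. If $p_0\le4\epsilon$, then level $0$ is skipped and the indicator in $\xi_0$ vanishes, so $B_0\le p_0/(4T)$. If $F_{K-2}\le2/(AL)$, then (6) gives $p_{K-1}\ge(1-o(1))/L$.

By Lemma 4 with $(\tau,\kappa,\eta)=(-1,4,1/8)$, these states lead to $\{p_0\ge2\epsilon\}$ within time $t=L^2T$. Both $\epsilon t$ and $t/N$ are polynomially small. So by (7), $\Delta$ cannot fall from $-0.6z_0$ to $-0.8z_0$ in time $t$. Hence, eventually, $\Delta\le-0.8z_0$ implies $p_0\ge2\epsilon$, and thus $GM\ge\epsilon/2$. Apply Lemma 3 with $Y=-\Delta-0.8z_0$ and $\omega=z_0/5$.

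**Step 2: $\Theta_{K-1}\le2/L$.** Suppose $\Theta_{K-1}>1.5/L$. Then (6) and Step 1 give $s_{K+1}\ge0.4/(bL)$. Also $F_{K-1}\ge\Theta_{K-1}/K\ge3/A$. By (R1),
$$G\Theta_{K-1}\le1-s_{K+1}-(\lambda-bL^{-3})\le-0.3/(bL).$$
Apply Lemma 3 with $\omega=0.5/L$.

**Step 3: $\Theta_{K-2}\le9K/(AL)$.** Suppose $\Theta_{K-2}>8K/(AL)$. Then $F_{K-2}\ge8/(AL)$, so the levels up to $K-2$ receive ordinary shares totalling at least $6/L$. By Step 2, $F_{K-1}\le2/L$, and therefore $G\Theta_{K-2}\le-1/L$. Apply Lemma 3 with $\omega=K/(AL)$.

**Step 4: $p_0\le20\epsilon$ and $\Delta\le z_0$.** Now $A\hat F_{K-2}=o(1)$. So every level up to $K-2$ that is not skipped receives its full ordinary share, and $B_k\ge Ap_k$ for $1\le k\le K-2$. Also $\hat p_0\le L^{-3}$, so $B_0\ge p_0/(4T)$. Finally, $h_{K-1}\le2$. Lemma 4 with $(\tau,\kappa,\eta)=(1,4,1)$ gives $p_0\le20\epsilon$ eventually.

If $\Delta\ge0.6z_0$, level $0$ is not skipped, so $B_0\ge Ap_0$. By Lemma 4 with $(\tau,\kappa,\eta)=(1,1/20,1)$, these states lead to $\{p_0\le\epsilon/4\}$ within time $L^2T$. Since $GM\le20\epsilon$, the argument of Step 1 shows that, eventually, $\Delta\ge0.8z_0$ implies $GM\le-\epsilon/2$. Lemma 3 gives $\Delta\le z_0$. ∎

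From now on, all states satisfy the bounds of Lemma 5. By (6), they have $p_K\ge1-4/L$ and $F_{K-1}\ge3/A$. Consequently $\hat p_K>0$, and
$$B_k=Ap_k\ \ (1\le k\le K-2),\qquad B_k=\mathbb Ec_k\ \ (K\le k<b),\qquad G\Delta=u_0. \tag{8}$$

### 5.5 Proof of Theorem 2

Fix an accuracy $z\in[\delta,z_0]$, and put
$$\zeta=\min\{gz,1\},\qquad w=\frac{\zeta}{gL^2}=\frac{\min\{z,\pi_b\}}{L^2}\ge\frac\delta{L^2}.$$
We first show that the levels above $K$ pass the sign of $\Delta$ to level $b$.

**Lemma 6 (Long Queues).**

*(i) The set $\{|\Delta|\le z\}$ leads to $\mathcal U=\{|U_k|\le2z\text{ for all }k>K\}$ within time $N^2$.*

*(ii) The set $\mathcal U\cap\{\tau\Delta\ge z/8\}$ leads to $\{\tau(h_b-1)\ge\zeta/(2L^2)\}$ within time $O(L^3Tgz/\zeta)$.*

*Proof.* Consider states with $\tau\Delta\ge v$, where $v$ is a real number. Put $w_k=(2-k/b)w$ and
$$Y_k=\sum_{i=k}^bw_i-(3bw-v)^+-\tau U_k\qquad(K<k\le b).$$
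Take $\omega=w/L$ and $\sigma=w/(LT)$. Then (5) follows from (3).

Suppose $k+1$ is active. Comparing $Y_{k+1}$ with its neighbors, and using $Y_b\ge-\omega$ when $k+1=b$, gives
$$\tau u_{k+1}\le w_{k+1}+\omega,\qquad\text{and}\qquad\tau u_k\ge w_k-\omega\ \text{ if }k>K .$$
We must show that $\tau(B_k-p_{k+1})\ge\sigma$.

First let $k>K$. By the monotonicity in (R2), it suffices to treat $\tau u_k=w_k-\omega$. For $\tau=1$, we then have $h_k,h_{k+1}\le2$, so (R2) is an equality. For $\tau=-1$, its inequality has the required direction. In both cases,
$$\tau(B_k-p_{k+1})\ge r_k\left(\tau u_k-\tau u_{k+1}\Big(1-\frac{(1-r_k)u_k}{\pi_{k+1}}\Big)\right).$$
Since $|u_k|<\pi_{k+1}$, the right side is decreasing in $\tau u_{k+1}$. It is therefore at least
$$r_k\left(\frac wb-2\omega-\frac{9w^2}{\pi_b}\right)\ge\frac{w}{2bT}\ge\sigma .$$

Now let $k=K$. The bound $Y_{K+1}\ge-\omega$ gives $\tau U_{K+1}\le v-w$, so $\tau(\Delta-U_{K+1})\ge w$. Write $\xi_K=p_{K+1}+\Delta-U_{K+1}+E$. The sampling error $E$ has mean zero, and $|E|\le z_0$ under (4). Truncation is monotone, so it suffices to treat $\Delta-U_{K+1}=\tau w$. For $\tau=1$ we then have $\xi_K<L^{-3}$, and for $\tau=-1$ we have $\xi_K>0$. In both cases $\tau c_K\ge\tau\xi_K$, so $\tau(B_K-p_{K+1})\ge w$.

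Lemma 3 now yields $\tau U_k\ge w/2-(3bw-v)^+$ for all $k>K$. For (i), use both signs, $v=-z$ and $R=2$. For (ii), use $v=z/8\ge3bw$ and $R=3z$, and note that $h_b-1=gU_b$. ∎

**Lemma 7 (Short Queues).** *The set $\mathcal U\cap\{|\Delta|\le z,\ |u_0|\le z\}$ leads to $\{|s-s^\circ|\le3b^2z\}$ within time $N^2$.*

*Proof.* Apply Lemma 3 to the functions $\tau U_k/k-z$, for $2\le k<K$ and both signs. Take $\omega=z/(2b)$ and $\sigma=z$, which satisfy (5).

Suppose their maximum $Y$ is positive, and put $v=Y+z$. Since $U_1=-u_0$, we have $|U_k|\le kv$ for all $k<K$. Since $\sum_kU_k=\Delta$, we also have $|U_K|\le b^2v$. If $(k,\tau)$ is active, then $\tau u_{k-1}=\tau(U_{k-1}-U_k)\le-v/2$. By (8),
$$\tau GU_k=\tau(Au_{k-1}-u_k)\le-Av/2+2b^2v\le-bz .$$
Lemma 3 gives $|U_k|\le2kz$ for $k<K$. Summing these bounds, and using $\sum_kU_k=\Delta$ once more for $U_K$, proves the claim. ∎

**Lemma 8 (Halving).** *Suppose that eventually $|\Delta|\le z$ and $|u_0|\le z$. Then eventually $|s-s^\circ|\le3b^2z$, $|\Delta|\le z/2$ and $|u_0|\le z/2$.*

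*Proof.* The first claim follows from Lemmas 6(i) and 7. They also give
$$|h_b-1|\le2gz,\qquad |h_{K-1}-1|\le3b^2Lz\le\eta:=\zeta/L^3 .$$
Together with (8), this shows that conditions (b) and (c) of Lemma 4 hold for both signs.

We next show that eventually
$$|u_0|\le160\epsilon\zeta\le z/2. \tag{9}$$
The second inequality follows from (3). If $gz\ge1/8$, the first follows from $p_0\le20\epsilon$. If $gz<1/8$, then $z\le z_0/4$ and level $0$ is skipped. By (R3), $B_0$ lies between $(1-2\zeta)p_0/T$ and $(1+2\zeta)p_0/T$. Lemma 4 with $1/\kappa=1-2\tau\zeta$, for both signs, gives $|u_0|\le4\epsilon\zeta$.

Now consider states with $\tau\Delta\ge z/8$. By Lemma 6(ii), they lead to $\tau(h_b-1)\ge\zeta/(2L^2)$. For $\tau=1$, use the lower bound in (R3). For $\tau=-1$, level $0$ is skipped, and we use the upper bound in (R3). In both cases, condition (a) of Lemma 4 then holds with $1/\kappa=1+3\tau\zeta/(8L^2)$. Hence $\{\tau\Delta\ge z/8\}$ leads to
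$$\tau u_0\le-\frac{\epsilon\zeta}{4L^2} \tag{10}$$
within a total time $t=O(L^3Tgz/\zeta)$.

During such a time, $\Delta$ moves by only $o(z)$. Indeed, by (7), (8) and (9), it moves by at most $O(\epsilon\zeta t)+L\sqrt{t/N}$. By (3) and $\zeta/g\ge\delta$,
$$\epsilon\zeta t=O(L^3\epsilon gT\,z)=o(z),\qquad \frac{L^2t}N=O\Big(\frac{L^5T}{N\delta^2}\,z^2\Big)=o(z^2).$$
So, eventually, $\tau\Delta\ge z/4$ implies (10). Apply Lemma 3 with $Y=\tau\Delta-z/4$, $\omega=z/4$ and $\sigma=\epsilon\zeta/(5L^2)$. Condition (5) holds because $N\epsilon\zeta z\ge N\epsilon g\delta^2=L^8$. We obtain $\tau\Delta\le z/2$ for both signs. ∎

We can now finish the proof of Theorem 2. Lemma 5 gives the hypothesis of Lemma 8 for $z=z_0$. After $O(\log N)$ halvings we reach $z\in[\delta,2\delta)$, so eventually $|s-s^\circ|\le6b^2\delta$.

Start the chain in steady state and evaluate it at time $N^3$. This shows that $|S-s^\circ|\le6b^2\delta$ outside an event of negligible probability. On the same event $p_b\le1/2$, so $\ell$ is negligible.

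It remains to locate the equilibria. Every drift inequality above was verified at all relevant points of $\mathcal S$, and not only at lattice points. For affine $Y_i$, $GY_i$ is the derivative of $Y_i$ along the mean-field model. So Lemma 3 holds for mean-field trajectories, because $Y$ decreases at rate at least $\sigma$ while it is positive. The left side of (7) vanishes for these trajectories. The whole argument therefore applies to the constant trajectory $s^*$, and gives $|s^*-s^\circ|\le6b^2\delta$.

Since $|S-s^*|\le b$ always, we conclude that
$$\mathbb E|S-s^*|^2=O(L^2\delta^2)=O\Big(\frac{L^{10}}{N\epsilon g}\Big)=O\left(L^{20}\max\Big\{\frac1{Nd\sqrt\epsilon},\frac1{N^2\epsilon^2}\Big\}\right).\qquad∎$$

## 6 Conclusion

With a polylogarithmic buffer and loss probability at most $1/N$, the mean-field error in heavy-traffic is at least $1/(Nd\sqrt{1-\lambda})$, up to logarithms, for every memoryless rule with $d$ uniform samples. Together with the terms $1/N$ and $1/(N(1-\lambda))^2$, this gives the optimal error up to polylogarithmic factors for all $0<\alpha<1$ and $d\ge\log^{30}N$. Our example needs polylogarithmically many samples to estimate the coarse shape of the state. We do not know whether two samples suffice to attain the bound.

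## Appendix A: Proof of Lemma 3

Let $n\le N$ be the number of functions. Put $\theta=L/(2\omega)$, $\mu=\theta\sigma/4\ge N^{-3}$ and $\Phi=\sum_ie^{\theta Y_i}$. The jumps of $\theta Y_i$ are at most $1/2$ in size. So for active $i$,
$$Ge^{\theta Y_i}\le(\theta GY_i+\theta^2\Gamma Y_i)e^{\theta Y_i}\le-2\mu e^{\theta Y_i}.$$
For every $i$, we have $Ge^{\theta Y_i}\le2Ne^{\theta Y_i}$, because the total transition rate is at most $2N$.

If $Y>0$, the inactive terms make up at most a fraction $ne^{-L/2}$ of $\Phi$, so $G\Phi\le-\mu\Phi$. If $Y\le0$, then $\Phi\le n$. Thus $G\Phi\le-\mu\Phi+n(2N+\mu)$ on $\mathcal D$.

Kill the chain when it leaves $\mathcal D$, and let $t=4R/\sigma$. From any starting point in $\mathcal D$, the mean of $\Phi$ after time $t$ is at most
$$ne^{\theta R-\mu t}+n(2N/\mu+1)\le N^6.$$
So for a fixed $t'$, the probability of staying in $\mathcal D$ on $[t'-t,t']$ and ending with $Y>\omega$ is at most $N^6e^{-L/2}$.

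Take a union bound over a grid of mesh $e^{-L/4}$ in $[0,N^3+1]$. Outside a further event of negligible probability, no two transitions occur within one mesh of each other. Every time then lies in the same holding interval as an adjacent grid point. This proves the lemma with time $t+1$. ∎

## Appendix B: Proof of Proposition 1

We use the notation of Section 5.1. Replacing $s$ by $\mathbb ES$ increases $D$ by at most a factor of two, so assume $s=\mathbb ES$.

Put $\mu=1/(\lambda d)\le2/3$ and $\chi(x)=dx-1+(1-x)^d$. Then $0\le\chi'(x)\le d^2x$ on $[0,1]$. For this algorithm,
$$G\Theta_k=F_{k+1}-p_0-\lambda dF_k+\lambda\chi(F_k)\qquad(k<b).$$
Kalimulina (2026, Lemma 3.5) iterates the same identity at critical load. For $\Psi=\sum_{k<b}\mu^{k+1}\Theta_k$, it telescopes to
$$G\Psi=\mu^b-(1+\mu+\dots+\mu^b)\,p_0+\frac1d\sum_{k<b}\mu^k\chi(F_k). \tag{11}$$

By (1), (2) and stationarity, $\mathbb Ep_{k+1}\le\lambda d\,\mathbb Ep_k$. Hence $\mathbb Ep_k\le\mu^{-k}\bar\epsilon$ and $\mu^kF_k(s)\le3\bar\epsilon$. So the last term of (11), evaluated at $S$, differs from its value at $s$ by at most $3d\bar\epsilon|S-s|+d|S-s|^2$.

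A transition between levels $k$ and $k+1$ changes $\Psi$ by at most $3\mu^{k+1}/N$, and such transitions have mean rate $2N\,\mathbb Ep_{k+1}$. The martingale part of $\Psi$ on $[0,t]$ therefore has variance at most $36\bar\epsilon\varrho^2$. Also $\mathbb E|\Psi(S(t))-\Psi(S(0))|\le4D$ and $\mathbb EI'\le\varrho^2$. Integrating (11), we find a constant $Z$ with
$$\mathbb E|I-I'-Z|\le4D+6\sqrt{\bar\epsilon}\,\varrho+td(3\bar\epsilon D+D^2)+\varrho^2 .$$

Take $t=\min\{1/(d\bar\epsilon),(N/d^2)^{1/3}\}$. Then $td\bar\epsilon\le1$, $td\varrho\le1$, $\varrho\to0$ and $Nt\to\infty$. If $D\le\varrho/2000$, the right side is at most $8D+o(\varrho)\le\varrho/200$. Lemma 1 then gives $D\ge\varrho/800$, a contradiction. So $D>\varrho/2000$, where $\varrho^2=\min\{1/(Nd\bar\epsilon),(Nd)^{-2/3}\}$ and $\bar\epsilon\le2\epsilon$. ∎
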